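\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\xx}{\mathbf x}
\newcommand{\yy}{\mathbf y}
\newcommand{\zz}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\ii}{\mathbf i}
\newcommand{\bb}{\mathbf b}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\title{Sharp Lipschitz estimate for grid interpolation\\ by a ReLU network with a local kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor-product hat function is a standard tool for turning grid samples into a ReLU network, but it can multiply the Euclidean Lipschitz constant of the data by $\sqrt n$ in dimension $n$. We ask which interpolating kernel makes this factor smallest. For the $\ell_p$ norm, with $1/p+1/q=1$, and kernels supported in $[-R,R]^n$, the least factor is
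$$\max\big\{(\sqrt n/R)^{1/q},\ n^{1/(2q+\min\{p,2\})}\big\}$$
up to absolute constants. The lower bound holds for every linear interpolation method with the same locality, and a ReLU network with two hidden layers attains it. We also determine the optimal factor for every finite grid $\{0,\dots,k\}^n$.
\end{abstract}

\section{Introduction}
Many approximation theorems for neural networks are proved by sampling the target on a grid and joining the samples with a partition of unity \cite{SH,Ya}. Kang and Moon \cite{KM} study the basic example
$$
(f*g_n)_k(\xx)=\sum_{\ii}f(\ii k^{-1})g_n(k\xx-\ii),\qquad g_n(\xx)=\prod_{j=1}^n\max\{1-|x_j|,0\}.
$$
They bound its error by $n(2k)^{-1}\max_j\|\partial_jf\|_\infty$ and approximate it by a network that first treats each coordinate separately and then multiplies.

A small error does not control the sensitivity of the approximator to its input. The Euclidean Lipschitz constant of $(f*g_n)_k$ can be $\sqrt n$ times that of $f$, for every $k$. Does another kernel do better, and what is the price of keeping the kernel local?

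Nothing is lost in the $\ell_1$ norm. There multilinear interpolation preserves the Lipschitz constant (see \cite{AM}), and so do the networks that Hong and Kratsios \cite{HK} build on the Kuhn triangulation. For other norms, the closest work concerns linear, or Banach space valued, Lipschitz extension. For an arbitrary subset of $\RR^n$, Johnson, Lindenstrauss and Schechtman \cite{JLS} obtain the factor $O(n)$, Lee and Naor \cite{LN} obtain $O(\sqrt n)$ in the Euclidean norm, and Naor \cite{Na24} obtains $O(n^{\max\{1/2,1/p\}})$ in the $\ell_p$ norm. Together with $g_n$, these theorems give $O(n^{\min\{1/2,1/q\}})$ for the lattice. The Euclidean lower bound of order $n^{1/4}$ in \cite{MN} concerns specially chosen subsets. The relation between extension, approximation error and randomized rounding is developed in \cite{Na21}.

We also recall the exponent $1/6$ being associated with the Euclidean lattice in announced work of Braverman and Naor on Wasserstein rounding. We could not consult that work or confirm its statement, so we claim no priority for the case of $p=2$ with unrestricted support. Nothing below depends on it.

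Our contributions are the following.
\begin{itemize}
\item We find the order of the least Lipschitz factor for every $n$, every $p$ and every support radius. The same formula describes the trade-off between this factor and the uniform error.
\item We show that the best tensor-product kernel has a factor of order $n^{1/(2q)}$, however wide its support is allowed to be. Kernels that couple the coordinates do better by a power of $n$.
\item We find the optimal order on every grid $\{0,\dots,k\}^n$. It is independent of $k$ when $p\le2$ and depends on $k$ when $p>2$.
\end{itemize}

Several tools are borrowed. The $\cos^2$ density comes from work on rounding and foams \cite{KORW,AK}. Choosing a smoothing scale by the distance to the data is Whitney's idea, used as in \cite{JLS,LN}. Averaging the derivative of an extension to obtain a lower bound follows \cite{JLS}, and our test functions are the complex Riesz products of Salem and Zygmund \cite{SZ}.

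\subsection{Notations}
Throughout, $1<p\le\infty$ and $1/p+1/q=1$, with $t^{1/\infty}=1$ for $t\ge0$. We write $|\cdot|_p$ for the $\ell_p$ norm and $\Lip(f)$ for the Lipschitz constant of $f$ on its domain in this norm. Let $\sigma(t)=\max\{t,0\}$ and $[t]=\lfloor t+1/2\rfloor$. Functions of one variable act on vectors coordinatewise. Put
$$
M=n^{1/(2q+\min\{p,2\})},\qquad \Lambda(R)=\max\{(\sqrt n/R)^{1/q},M\}\quad(R\ge1).
$$

A \emph{scheme} on $X\subset\ZZ^n$ is a linear map $E$ from real Lipschitz functions on $X$ to real functions on $\RR^n$. Its norm $\|E\|\in[0,\infty]$ is the least $L$ such that $\Lip(Ef)\le L\Lip(f)$ for all $f$. It \emph{interpolates} if $Ef=f$ on $X$ for all $f$. A scheme on $\ZZ^n$ is
\begin{itemize}
\item \emph{$R$-local} if $E1=1$ and $Ef(\xx)$ depends only on the values $f(\ii)$ with $|\ii-\xx|_\infty\le R$;
\item \emph{$R$-accurate} if $|E(f|_{\ZZ^n})-f|\le Rn^{1/p}\Lip(f)$ everywhere, for every Lipschitz $f:\RR^n\to\RR$.
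\end{itemize}
A \emph{kernel} is a continuous, compactly supported function $\phi$ that vanishes on $\ZZ^n\setminus\{0\}$ and satisfies $\sum_{\ii\in\ZZ^n}\phi(\xx-\ii)=1$. It defines the interpolating scheme
$$E_\phi f(\xx)=\sum_{\ii\in\ZZ^n}f(\ii)\phi(\xx-\ii).$$
If $\phi\ge0$ is supported in $[-R,R]^n$, then $E_\phi$ is both $R$-local and $R$-accurate.

\section{Main Results}
The starting point is $\|E_{g_n}\|=n^{1/q}$. Indeed, each partial derivative of $E_{g_n}f$ is an average of differences of $f$ along lattice edges, which gives the upper bound. The function $f(\ii)=(i_1+\dots+i_n)\bmod2$ is $1$-Lipschitz, and the gradient of $E_{g_n}f$ tends to $(1,\dots,1)$ at the corner $0$ of the unit cube. The same function shows that Kuhn interpolation also loses $n^{1/q}$.

\begin{thm}\label{thm:lower}
Let $E$ be a scheme on $\ZZ^n$ and $R\ge1$.
\begin{enumerate}
\item[(a)] If $E$ is $R$-local or $R$-accurate, then $\|E\|\ge\frac1{96}(\sqrt n/R)^{1/q}$.
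\item[(b)] If $E$ interpolates, then $\|E\|\ge\frac1{14}M$.
\item[(c)] If $E=E_\phi$ for a kernel $\phi(\xx)=\prod_j\varphi_j(x_j)$, then $\|E\|\ge\frac14n^{1/(2q)}$.
\end{enumerate}
\end{thm}
The proof is given in Appendix \ref{sec:lower}. Parts (a) and (b) assume neither positivity nor translation invariance.

\begin{thm}\label{thm:upper}
Let $R\ge1$ and $R'=\min\{R,M\}$. There is a piecewise linear kernel $\phi\ge0$, supported in $[-R',R']^n$, such that
$$\|E_\phi\|\le160\,\Lambda(R).$$
For every $k\in\mathbb N$ and every Lipschitz $f:\RR^n\to\RR$ supported in $[-1,1]^n$, the function
$$(f*\phi)_k(\xx)=\sum_{\ii\in\{-k,\dots,k\}^n}f(\ii k^{-1})\phi(k\xx-\ii)$$
is a ReLU network with two hidden layers of width at most $C(n,p,R)(2k+1)^n$. Its hidden layers do not depend on $f$, and
$$
\sup_{\RR^n}|f-(f*\phi)_k|\le R'n^{1/p}k^{-1}\Lip(f),\qquad
\Lip((f*\phi)_k)\le160\,\Lambda(R)\Lip(f).
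$$
\end{thm}

Thus $\Lambda(R)$ is the optimal order among interpolating $R$-local schemes, and also among interpolating $R$-accurate schemes. Section \ref{sec:general} shows that Theorem \ref{thm:lower}(c) is sharp as well. The orders compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
kernel & general $p$ & $p=2$ & $p=\infty$\\\hline
$g_n$ & $n^{1/q}$ & $n^{1/2}$ & $n$\\
best with the support of $g_n$ & $n^{1/(2q)}$ & $n^{1/4}$ & $n^{1/2}$\\
best tensor product & $n^{1/(2q)}$ & $n^{1/4}$ & $n^{1/2}$\\
best overall & $n^{1/(2q+\min\{p,2\})}$ & $n^{1/6}$ & $n^{1/4}$
\end{tabular}
\end{center}
Since $n^{1/p}\Lip(f)\le n\max_j\|\partial_jf\|_\infty$, the error bound for $R=1$ is at most twice that of $(f*g_n)_k$ in \cite{KM}. So the factor of $g_n$ can be reduced to the order of its square root at almost no cost in error. Any further reduction in order requires both a wider support and a larger error. We do not estimate the width constant $C(n,p,R)$.

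For finite grids, let $k\in\mathbb N\cup\{\infty\}$ and define
$$
K=\begin{cases}1&\text{if }p\le2,\\ \min\{k,n^{1/(2q+2)}\}&\text{if }p>2,\end{cases}
\qquad M_k=K\Big(\frac n{K^{2q+2}}\Big)^{1/(2q+p)}.
$$
Then $M_\infty=M$. By substitution, the number $T=K^2M_k^{2q}$ satisfies
\begin{equation}\label{eq:balance}
1\le T\le n,\qquad K(n/T)^{1/p}=M_k=(\sqrt T/K)^{1/q}.
\end{equation}

\begin{thm}\label{thm:grid}
For $k\in\mathbb N$, the infimum of the norms of interpolating schemes on $\{0,\dots,k\}^n$ lies between $M_k/14$ and $160M_k$.
\end{thm}
For example, the order is $n^{1/(2q+p)}$ on $\{0,1\}^n$ for every $p$, and it is $\min\{k,n^{1/4}\}$ when $p=\infty$.

\begin{rmk}
For real data, the nonlinear extension of McShane \cite{Mc} has factor $1$, so linearity is needed in the lower bounds. For data in arbitrary Banach spaces it is not needed, by a standard duality. Let $V$ be the space of Lipschitz functions on the grid that vanish at $0$. Point evaluation is a $1$-Lipschitz map from the grid to $V^*$, and any $L$-Lipschitz extension $\Delta$ of it gives the interpolating scheme $Ef(\xx)=f(0)+\langle\Delta(\xx),f-f(0)\rangle$ of norm at most $L$. Conversely, our schemes are finite sums at each point, so by the Hahn--Banach theorem they act on Banach space valued data with the same norm. Hence the Banach space valued extension constants of $\ZZ^n$ and $\{0,\dots,k\}^n$ in $\ell_p^n$ have the orders $M$ and $M_k$.
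\end{rmk}

\section{Proof}
We first smooth the data at a fixed scale, and then let the scale grow with the distance to the lattice. The two effects balance: near the lattice little smoothing is allowed, but few coordinates are far from an integer. In Sections \ref{sec:fixed} and \ref{sec:general}, we assume that $f:\ZZ^n\to\RR$ has $\Lip(f)\le1$.

\subsection{Fixed scale}\label{sec:fixed}
Let $\rho(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and $\rho=0$ elsewhere. This is a log-concave $C^1$ probability density with $\int_{-1}^1(\rho')^2/\rho=\pi^2$. Let $\mathbf Z$ have independent coordinates with density $\rho$. For $a\ge1/4$, define the $C^1$ function
$$S_af(\xx)=\EE f([\xx+a\mathbf Z]).$$

\begin{lem}\label{lem:smooth}
For all $\xx,\uu\in\RR^n$,
\begin{equation}\label{eq:direction}
|\partial_\uu S_af(\xx)|\le|\uu|_p+4|\uu|_1^{1/p}(|\uu|_2/a)^{1/q}.
\end{equation}
Consequently, for every set $A$ of $s$ coordinates,
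\begin{equation}\label{eq:partial}
\big|(\partial_jS_af(\xx))_{j\in A}\big|_q\le2\beta+6(\sqrt s/a)^{1/q},
\end{equation}
where $\beta=1$ if $p\ge2$ and $\beta=n^{1/(3q)}$ if $p<2$. In both cases $\beta\le M$.
\end{lem}
\begin{proof}
By homogeneity, assume $|\uu|_2=1$. Let $\varrho$ be the density of $a\mathbf Z$. For $\vv\in\uu^\perp$ and $h>0$, log-concavity shows that $\{t:\varrho(\vv+t\uu)>h\}$ is empty or a bounded interval $(t_-,t_+)$. Let $\Omega$ be the set of pairs $(\vv,h)$ for which it is nonempty, with Lebesgue measure. For a locally bounded Borel function $H$, we have
\begin{align}
\int H\varrho&=\int_\Omega\int_{t_-}^{t_+}H(\vv+t\uu)\,dt,\label{eq:layer}\\
-\int H\,\partial_\uu\varrho&=\int_\Omega\big(H(\vv+t_+\uu)-H(\vv+t_-\uu)\big).\label{eq:chord}
\end{align}
Here \eqref{eq:layer} is Fubini's theorem. Applying it to $\partial_\uu H$ gives \eqref{eq:chord} for smooth $H$. Both sides of \eqref{eq:chord} are integrals against compactly supported finite signed measures, so the general case follows.

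Taking $H=1$ in \eqref{eq:layer} gives $\int_\Omega(t_+-t_-)=1$. Since $\varrho$ is unimodal on each line,
$$
|\Omega|=\frac12\int|\partial_\uu\varrho|=\frac1{2a}\EE\Big|\sum_ju_j\frac{\rho'}{\rho}(Z_j)\Big|\le\frac\pi{2a},
$$
where we used that the variables $(\rho'/\rho)(Z_j)$ are independent and centered, with variance $\pi^2$.

Put $\ww=[\xx+\vv+t_+\uu]-[\xx+\vv+t_-\uu]\in\ZZ^n$. Each $w_j$ is zero or has the sign of $u_j$. Thus \eqref{eq:chord} with $H(\zz)=[x_j+z_j]$ yields
$$
\int_\Omega|w_j|=|u_j|\sum_{m\in\ZZ}\frac1a\rho\Big(\frac{m+1/2-x_j}a\Big)\le\frac{\lceil2a\rceil}a|u_j|\le4|u_j|.
$$
Moreover, $|w_j|\le(t_+-t_-)|u_j|+\mathbf 1_{\{w_j\ne0\}}$, and so
$$|\ww|_p\le(t_+-t_-)|\uu|_p+|\ww|_1^{1/p}.$$
Now \eqref{eq:chord} with $H(\zz)=f([\xx+\zz])$ and H\"older's inequality give
$$
|\partial_\uu S_af(\xx)|\le\int_\Omega|\ww|_p\le|\uu|_p+(4|\uu|_1)^{1/p}\Big(\frac\pi{2a}\Big)^{1/q}.
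$$
This proves \eqref{eq:direction}.

Let $p\ge2$. If $\uu$ is supported in $A$ and $|\uu|_p=1$, then $|\uu|_1\le s^{1/q}$ and $|\uu|_2\le s^{1/2-1/p}$. The right side of \eqref{eq:direction} is then at most $1+4(\sqrt s/a)^{1/q}$, and \eqref{eq:partial} follows by duality.

Let $p<2$, so that $q>2$. Order the numbers $|\partial_jS_af(\xx)|$, $j\in A$, as $d_1\ge\dots\ge d_s$. Apply \eqref{eq:direction} to the sign vector of the $m$ largest derivatives and divide by $m$. We obtain $d_m\le m^{-1/q}+4(a\sqrt m)^{-1/q}$. Since $\sum_{m\le s}m^{-1}\le3s^{1/3}$ and $\sum_{m\le s}m^{-1/2}\le2\sqrt s$, Minkowski's inequality gives \eqref{eq:partial}. Finally, $3q>2q+p$ shows that $\beta\le M$.
\end{proof}

\subsection{Variable scale}\label{sec:general}
Let $\vartheta:\RR\to\RR$ equal $m$ on $[m-1/8,m+1/8]$ for each integer $m$, and interpolate linearly, with slope $4/3$, between these intervals. Then $|\vartheta(t)-t|\le1/8$. Define
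$$G(\xx,2^l)=(S_{2^l/4}f)(\vartheta(\xx)),\qquad l=0,1,2,\dots,$$
and extend $G(\xx,\cdot)$ to $[1,\infty)$ linearly between consecutive powers of two. The value $G(\xx,2^l)$ is an average of samples $f(\ii)$ with
\begin{equation}\label{eq:support}
|\ii-\xx|_\infty\le\tfrac18+\tfrac142^l+\tfrac12\le\tfrac782^l.
\end{equation}
Hence $|G(\xx,2^{l+1})-G(\xx,2^l)|\le3\cdot2^ln^{1/p}$, so $G$ is $3n^{1/p}$-Lipschitz in its second argument.

Fix $B\ge1$ and $N\in\{1,2,4,\dots\}\cup\{\infty\}$, and put
\begin{gather*}
\xi(\xx)=8Bn^{-1/p}\min_{\ii\in\ZZ^n}|\xx-\ii|_p,\qquad
\tau(\xx)=\min\{N,\max\{1,\xi(\xx)\}\},\\
Ef(\xx)=G(\xx,\tau(\xx)).
\end{gather*}
These formulas are linear in $f$ and define a scheme. Near a lattice point $\ii$ we have $\tau=1$ and $\vartheta(\xx)=\ii$. Since $[\ii+\mathbf Z/4]=\ii$, the function $Ef$ equals $f(\ii)$ there.

Call $j$ \emph{active} at $\xx$ if $\operatorname{dist}(x_j,\ZZ)>1/8$, and let $s=s(\xx)$ be the number of active coordinates. Then
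\begin{equation}\label{eq:active}
\xi(\xx)\ge B(s/n)^{1/p}\qquad\text{whenever }s\ge1.
\end{equation}

\begin{lem}\label{lem:glue}
The function $Ef$ is locally Lipschitz, and almost everywhere
$$|\nabla Ef|_q\le24B+3\beta+64(\sqrt s/\tau)^{1/q}.$$
\end{lem}
\begin{proof}
Both $G$ and $\tau$ are locally Lipschitz. Fix a point $\xx$ at which $Ef$ is differentiable and no $x_j$ is a breakpoint of $\vartheta$. Since $\Lip(\tau)\le8Bn^{-1/p}$,
$$|Ef(\yy)-G(\yy,\tau(\xx))|\le24B|\yy-\xx|_p.$$
The function $G(\cdot,\tau(\xx))$ is a convex combination of functions $G(\cdot,2^l)$ with $2^l\ge\tau(\xx)/2$. Their partial derivatives at $\xx$ vanish in the inactive coordinates. By \eqref{eq:partial}, each of their gradients has $\ell_q$ norm at most
$$\tfrac43\big(2\beta+6(8\sqrt s/\tau)^{1/q}\big)\le3\beta+64(\sqrt s/\tau)^{1/q}.$$
Adding the two contributions proves the lemma.
\end{proof}

Now take $B=M$, and let $N$ be the largest power of two not exceeding $R'$. We bound $\sqrt s/\tau$ for $s\ge1$.

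Suppose first that $\tau=N$. Then $\sqrt s/\tau\le2\sqrt n/R'\le2\Lambda(R)^q$, where for $R'=M$ we used $M^{2q+2}\ge n$.

Otherwise, $\tau\ge\max\{1,M(s/n)^{1/p}\}$ by \eqref{eq:active}. With $r=\min\{p,2\}$, this gives
$$\tau\ge\tau^{r/2}\ge M^{r/2}(s/n)^{r/(2p)}\ge M^{r/2}(s/n)^{1/2}.$$
Therefore $\sqrt s/\tau\le\sqrt n\,M^{-r/2}=M^q$.

Lemma \ref{lem:glue} now gives
$$\|E\|\le27M+128\Lambda(R)\le155\Lambda(R).$$
The scheme $E$ is positive, preserves constants and commutes with lattice translations. By \eqref{eq:support}, it equals $E_{\phi_0}$ for a kernel $\phi_0\ge0$ supported in $[-7R'/8,7R'/8]^n$. This kernel is constant near each lattice point.

When $R=1$ we have $\tau\equiv1$, and
$$\phi_0(\xx)=\prod_{j=1}^n\mathbb P\big([\vartheta(x_j)+Z_j/4]=0\big).$$
This tensor product has $\|E_{\phi_0}\|\le155n^{1/(2q)}$, so Theorem \ref{thm:lower}(c) is sharp.

\subsection{The ReLU network}
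Let $\phi_1=\phi_0*\kappa$ be the usual convolution with a smooth probability density $\kappa$ supported near $0$. If this support is small enough, then $\phi_1$ is a smooth nonnegative kernel supported in $(-R',R')^n$. Since $E_{\phi_1}f=(E_{\phi_0}f)*\kappa$, the norm does not increase.

Let $\phi$ be the piecewise linear interpolant of $\phi_1$ on the Kuhn triangulation with vertices $m^{-1}\ZZ^n$, $m\in\mathbb N$. This triangulation is invariant under $\ZZ^n$ and has $\ZZ^n$ among its vertices, so $\phi$ is again a nonnegative kernel. For large $m$ it is supported in $[-R',R']^n$, and
$$\delta_m=\operatorname*{ess\,sup}|\nabla(\phi-\phi_1)|_q\to0\qquad(m\to\infty).$$
The translates of each kernel sum to one. Thus, almost everywhere,
$$\nabla(E_\phi f-E_{\phi_1}f)(\xx)=\sum_\ii\big(f(\ii)-f([\xx])\big)\nabla(\phi-\phi_1)(\xx-\ii).$$
It follows that $\|E_\phi-E_{\phi_1}\|\le(2R'+1)^n(R'+1)n^{1/p}\delta_m$. For large $m$ we obtain $\|E_\phi\|\le160\Lambda(R)$.

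Every continuous function on $\RR^n$ that is affine on each cell of a finite polyhedral partition is a ReLU network with two hidden layers \cite[Theorem 1]{BHRSY}; see also \cite{Zi}. We apply this to $\phi$ and place $(2k+1)^n$ shifted and scaled copies in parallel. For $f$ as in Theorem \ref{thm:upper}, let $f_k(\yy)=f(\yy/k)$. Then $\Lip(f_k)=\Lip(f)/k$ and $(f*\phi)_k(\xx)=(E_\phi f_k)(k\xx)$. The two estimates follow from the $R'$-accuracy and the norm of $E_\phi$. This proves Theorem \ref{thm:upper}.\qed

\subsection{Finite grids}
We prove the upper bound of Theorem \ref{thm:grid}. The lower bound is in Appendix \ref{sec:lower}. Let $f$ be $1$-Lipschitz on $\{0,\dots,k\}^n$, and extend it to $\ZZ^n$ by clipping each coordinate to $[0,k]$. This operation is linear, the extension is $1$-Lipschitz, and $|f-f(0)|\le kn^{1/p}$.

If $p\le2$ or $k\ge n^{1/(2q+2)}$, then $M_k=M=\Lambda(M)$, and Theorem \ref{thm:upper} applies. Otherwise $p>2$, $K=k$ and $\beta=1$. Take the scheme $E$ of Section \ref{sec:general} with $B=M_k$ and $N=\infty$, and set
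$$E'f=f(0)+\chi\cdot(Ef-f(0)),\qquad\chi=\sigma(1-\xi/k).$$
This scheme interpolates because $\chi=1$ on $\ZZ^n$. The derivative of $\chi$ contributes at most $\Lip(\chi)kn^{1/p}\le8M_k$ to $|\nabla E'f|_q$.

It remains to bound $\nabla Ef$ where $\chi>0$. If $s\ge1$ at such a point, then \eqref{eq:active} gives $M_k(s/n)^{1/p}<k$. This is impossible for $p=\infty$, where $M_k=k$. For $p<\infty$ it implies $s<T$ by \eqref{eq:balance}, and hence
$$\tau\ge M_k(s/n)^{1/p}=k(s/T)^{1/p}\ge k(s/T)^{1/2}.$$
Thus $\sqrt s/\tau\le\sqrt T/k=M_k^q$ wherever $\chi>0$. Lemma \ref{lem:glue} yields
$$\|E'\|\le(8+24+3+64)M_k\le160M_k.\eqno\qed$$

\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
We prove the lower bound of Theorem \ref{thm:grid} at the same time. Let $E$ be a scheme on $X=\{0,\dots,k\}^n$, or on $X=\ZZ^n$, in which case we put $k=\infty$. We may assume $L=\|E\|<\infty$. For $P>0$, define
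$$\psi_j(\xx)=\min\{\sigma(x_j),P\},\qquad b_j=E(\psi_j|_X),\qquad\bb=(b_1,\dots,b_n).$$
The first lemma bounds the divergence of $\bb$.

\begin{lem}\label{lem:div}
Let $Q\subset\RR^n$ be an $s$-dimensional axis-parallel cube of side $\ell$, where $s\ge1$. Let $A$ be its set of free coordinates, and let $Q_j^+$ and $Q_j^-$ be its upper and lower facets in direction $j\in A$. Then
$$\frac1s\sum_{j\in A}\Big(\avg_{Q_j^+}b_j-\avg_{Q_j^-}b_j\Big)\le4L\ell\,(P/\sqrt s)^{1/q}.$$
\end{lem}
\begin{proof}
Put $D=P\sqrt s$. For $\varepsilon\in\{-1,1\}^A$ and $\yy\in X$, let
$$f_\varepsilon(\yy)=D\operatorname{Im}\prod_{j\in A}\Big(1+\sqrt{-1}\,\frac{\varepsilon_j\psi_j(\yy)}D\Big).$$
Every subproduct has modulus at most $(1+1/s)^{s/2}<2$. Let $\ww=\yy-\yy'\ne0$ with $\yy,\yy'\in X$. This bound and telescoping give
$$|f_\varepsilon(\yy)-f_\varepsilon(\yy')|\le4\min\{|\ww|_1,D\}\le4D^{1/q}|\ww|_1^{1/p}\le4D^{1/q}|\ww|_p.$$
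The last inequality holds because $\ww$ has integer entries. Hence $\Lip(Ef_\varepsilon)\le4LD^{1/q}$.

For uniform random signs, expanding the product gives $\EE(\varepsilon_jf_\varepsilon)=\psi_j$ on $X$. By linearity, $b_j=\EE(\varepsilon_jEf_\varepsilon)$. By Rademacher's theorem, the restrictions of all $Ef_\varepsilon$ to $Q$ are differentiable almost everywhere in $Q$. At such points,
$$
\sum_{j\in A}\partial_jb_j=\EE\sum_{j\in A}\varepsilon_j\partial_j(Ef_\varepsilon)\le4LD^{1/q}s^{1/p}=4Ls\,(P/\sqrt s)^{1/q}.
$$
Averaging over $Q$ proves the lemma.
\end{proof}

The second lemma averages this inequality over the faces of a cube.

\begin{lem}\label{lem:faces}
Let $1\le s\le\lceil n/2\rceil$. If $|\bb(\xx)-\xx|_p\le\eta$ on every $(s-1)$-dimensional face of $[0,P]^n$, then
$$1\le\frac{4\eta}{Pn^{1/p}}+4L\,(P/\sqrt s)^{1/q}.$$
\end{lem}
\begin{proof}
Choose uniformly an $s$-dimensional face $Q$ of $[0,P]^n$, then one of its $2s$ facets $F=Q_j^\pm$, and then a point $\xx\in F$. The face $F$ has $n-s+1\ge n/2$ fixed coordinates, and freeing any one of them gives exactly one $s$-dimensional face. So, given $F$ and $\xx$, the index $j$ is uniform among these coordinates. By H\"older's inequality,
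$$\EE|b_j(\xx)-x_j|\le\eta\,(n-s+1)^{-1/p}\le2\eta n^{-1/p}.$$
We have $x_j=P$ on $Q_j^+$ and $x_j=0$ on $Q_j^-$. The mean over $Q$ of the left side in Lemma \ref{lem:div} is therefore at least $P-4\eta n^{-1/p}$. Apply that lemma with $\ell=P$ and divide by $P$.
\end{proof}

We shall also use that $\sum_jc_j\psi_j$ is $1$-Lipschitz on $\RR^n$ whenever $|\mathbf c|_q\le1$. By duality, this gives $|\bb(\xx)-\bb(\yy)|_p\le L|\xx-\yy|_p$. If $E$ is $R$-accurate, it also gives $|\bb(\xx)-\xx|_p\le Rn^{1/p}$ on $[0,P]^n$.

\medskip\noindent\emph{Proof of (a).}
Let $E$ be $R$-local. Take $P=R$ and $Q=[-R,2R]^n$. By locality, $b_j=0$ on $Q_j^-$ and $b_j=R$ on $Q_j^+$. Lemma \ref{lem:div} gives $R\le12LR(R/\sqrt n)^{1/q}$, which suffices.

Let $E$ be $R$-accurate. Apply Lemma \ref{lem:faces} with $P=8R$, $\eta=Rn^{1/p}$ and $s=\lceil n/2\rceil$. We obtain
$$\tfrac12\le4L(8\sqrt2\,R/\sqrt n)^{1/q}\le48L(R/\sqrt n)^{1/q}.$$

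\medskip\noindent\emph{Proof of (b) and of the lower bound in Theorem \ref{thm:grid}.}
Since $E$ interpolates, $L\ge1$. Take $P=\lfloor K\rfloor$ and $s=\lceil T/2\rceil$. Then
$$K/2\le P\le K\le k,\qquad T/2\le s\le T,\qquad s\le\lceil n/2\rceil.$$
A point $\xx$ on an $(s-1)$-dimensional face of $[0,P]^n$ has fewer than $s$ noninteger coordinates. Thus $\yy=[\xx]\in X$ satisfies $|\xx-\yy|_p\le s^{1/p}/2$ and $\bb(\yy)=\yy$. It follows that
$$|\bb(\xx)-\xx|_p\le(L+1)|\xx-\yy|_p\le Ls^{1/p}.$$
Lemma \ref{lem:faces} and \eqref{eq:balance} now give
$$1\le4L\Big(\frac{(s/n)^{1/p}}P+\Big(\frac P{\sqrt s}\Big)^{1/q}\Big)\le\frac{4(2+\sqrt2)L}{M_k}\le\frac{14L}{M_k}.$$

\medskip\noindent\emph{Proof of (c).}
Since $\phi(0)=1$, no $\varphi_j(0)$ vanishes. Evaluating $\phi$ on the coordinate axes shows that each $\varphi_j$ vanishes at the nonzero integers. Hence, if $x_j\in\ZZ$, only samples with $i_j=x_j$ contribute to $E_\phi f(\xx)$, and $b_j(\xx)=\psi_j(\xx)$. Lemma \ref{lem:div} with $P=1$ and $Q=[0,1]^n$ gives $1\le4Ln^{-1/(2q)}$.\qed

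\end{document}
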